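# Channel Uncertainty as a Price in the Robust Rate-Maximization Game: Efficiency Bounds and the Shape of the Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust rate-maximization game, each user waterfills against the worst interference permitted by a bounded error in the cross gains. We ask how much efficiency a well-chosen error bound can guarantee, with rates measured on the nominal channel and without spectral masks. For two users with arbitrary channels and divisible frequency bins, it reduces the otherwise unbounded price of stability to at most $3/2$.

We then treat symmetric systems, which have equal budgets, one frequency-flat cross gain $f<1$ and exchangeable noise levels. We assume that noise differences have no atoms. For box and budgeted uncertainty sets, one of the bounds $0$ and $1-f$ yields a unique equilibrium with price of anarchy at most $3$ for any number of users, and at most $3/2$ for two. Neither constant can be improved over this class. For the spherical set of the original game and three or more users, no finite guarantee is possible. Finally, in symmetric two-user systems, both rates are non-decreasing in the uncertainty while the worst-case cross gain is below one and at most $2f$.

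## I. Introduction

Iterative waterfilling lets interfering links allocate power across frequencies without a central controller [2]. Its Nash equilibrium (NE) can be very inefficient. Users may spread over the whole band when frequency-division multiple access (FDMA) would serve them far better, and the resulting loss is unbounded [3].

Anandkumar, Anandkumar, Lambotharan and Chambers [1] applied robust game theory [4] to this problem. In their game the cross gains are known only up to a sphere of radius $\epsilon$, and each user guards against the worst case. They observed that the resulting robust-optimization equilibrium (RE) can have a higher sum-rate than the NE. They also suggested using $\epsilon$ as a pricing parameter when the channel is known [1, Remark 3].

We examine that suggestion through three questions: i) Can this single parameter bring the equilibrium within a constant factor of the social optimum? ii) Does the answer depend on the uncertainty set being a sphere? iii) Over what range is more uncertainty certain to do no harm?

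### A. Summary of Main Results

For two users and arbitrary channels, we bound the optimal sum-rate by the best FDMA rate (with divisible bins) plus half the sum-rate of any NE. It follows that a suitable $\epsilon$ gives a price of stability of at most $3/2$.

The other results concern symmetric systems, with equal budgets, a common flat cross gain $f<1$ and exchangeable noise. When noise differences have no atoms, the worst-case price of anarchy under the best choice of $\epsilon$ is as follows.

| Uncertainty set | Two users | $Q\ge3$ users |
|---|---|---|
| Box or other budgeted set | $3/2$ | between $2-1/Q$ and $3$ |
| $\ell_1$ ball | $3/2$ | at most $3$, tending to $3$ as $Q\to\infty$ |
| Sphere or other $\ell_\alpha$ ball, $1<\alpha<\infty$ | $3/2$ | infinite |

In symmetric two-user systems, we also prove that both rates are non-decreasing in $\epsilon$ for $\epsilon\le f$ and $\epsilon<1-f$. The limit $f$ is sharp.

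### B. Related Work

The efficiency analysis in [1] concerns the direction in which the sum-rate changes, for two users with identical noise on all frequencies. Larger systems are studied there by simulation. Gains from modified utilities and from conservative interference estimates are reported in [6] and [7]. Worst-case utilities at robust equilibria, which are a different benchmark, are studied in [8]. We know of no earlier constant-factor guarantee obtained by tuning the uncertainty in this game.

The closest results concern routing. Meir and Parkes [9] and Sekar *et al.* [10] show that overestimating affine congestion costs by a factor of up to two is beneficial, and that the factor two is optimal. Theorem 2 is a waterfilling counterpart. Their arguments rely on the social cost being the potential of the doubled game, which fails for the nonconcave sum-rate. Biefel *et al.* [11] relate the price of anarchy of a robust market to the geometry of its uncertainty set.

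We use several known ideas. Budgeted sets are due to Bertsimas and Sim [5]. Uniqueness through positive definiteness follows Luo and Pang [12]. Our FDMA benchmark is multiuser waterfilling [13], which Lai and El Gamal [14] identified as the equilibrium of the multiple-access game. Their result motivates the choice $\epsilon=1-f$. The optimality of FDMA for cross gains of at least $1/2$ goes back to [15], [16]. Bounding welfare through unilateral deviations is standard [17].

### C. Paper Outline

Section II gives the model, and Section III describes the equilibria of symmetric systems. Sections IV and V treat two users and any number of users, respectively. Section VI concludes, and the Appendix contains the proofs.

## II. System Model and Preliminaries

*Notations used:* Logarithms are natural, $(a)^+=\max(a,0)$, and $\mathbf e_i$ is a coordinate vector. The vector $\mathbf p_{-q}$ omits entry $q$ of $\mathbf p$. The band is a probability space, and $\mathsf E$ denotes the average over frequency. This covers both $N$ bins and a continuum of frequencies. We suppress the frequency index and identify allocations that agree almost everywhere.

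There are $Q\ge2$ users. The normalized noise variances $\sigma_q$ (written $\sigma_q^2$ in [1]) are bounded above and bounded away from zero. We put $\sigma_*=\min_q\sigma_q$. The normalized cross gains $F_{rq}\ge0$ are bounded. An allocation is *admissible* if $p_q\ge0$ and $\mathsf Ep_q\le P_q$, where $P_q>0$. There are no spectral masks. Interference is treated as noise, so that
$$I_q(\mathbf p)=\sigma_q+\sum_{r\ne q}F_{rq}p_r,\qquad s(\mathbf p)=\sum_q\log\Big(1+\frac{p_q}{I_q(\mathbf p)}\Big).$$
The sum-rate is $S(\mathbf p)=\mathsf E\,s(\mathbf p)$, and $S^*$ is its supremum over admissible allocations.

At each frequency, user $q$ allows for a cross-gain error in $\epsilon\,\mathcal U$. The set $\mathcal U\subset\mathbb R^{Q-1}$ is compact, convex, and invariant under permutations and sign changes of coordinates. It is scaled so that $\max_{\mathbf u\in\mathcal U}u_1=1$. Its support function $h(\mathbf y)=\max_{\mathbf u\in\mathcal U}\mathbf u^T\mathbf y$ satisfies
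$$0\le h(\mathbf y+a\mathbf e_i)-h(\mathbf y)\le a\qquad(\mathbf y\ge\mathbf 0,\ a\ge0).\tag{1}$$
The game of [1] uses the Euclidean ball. For $Q=2$ all choices of $\mathcal U$ coincide.

User $q$ waterfills against $I_q+\epsilon h(\mathbf p_{-q})$. Hence $\mathbf p$ is an RE exactly when $\mathsf Ep_q=P_q$ for all $q$ and there are water levels $\mu_q$ such that
$$\Psi_q\triangleq p_q+I_q(\mathbf p)+\epsilon h(\mathbf p_{-q})\ge\mu_q,\quad\text{with equality where }p_q>0.\tag{2}$$
An RE for $\epsilon=0$ is an NE.

As in [1, Sec. V], equilibria are evaluated on the nominal channel. The prices of anarchy and stability are
$$\operatorname{PoA}(\epsilon)=\frac{S^*}{\inf_{\rm RE}S},\qquad \operatorname{PoS}(\epsilon)=\frac{S^*}{\sup_{\rm RE}S}.$$
We set both to infinity if no RE exists. Our lower bounds do not use this convention.

Every FDMA allocation has sum-rate at most
$$S^{F}=\sup_{\mathbf x\ \text{admissible}}\mathsf E\log\Big(1+\sum_q x_q/\sigma_q\Big).\tag{3}$$
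We will also use the following inequality, which is verified by cross-multiplying:
$$\frac{a}{\sigma+ca}\le\frac{a+b}{\sigma+cb}\qquad(a,b,c\ge0,\ \sigma>0).\tag{4}$$

## III. Robust-Optimization Equilibrium of Symmetric Systems

A system is *symmetric* if $F_{rq}\equiv f\in(0,1)$, all budgets equal $P$, and the law of $(\sigma_1,\dots,\sigma_Q)$ is invariant under permutations. This describes statistically identical receivers at which signal and leakage undergo the same fading. The system is *tie-free* if $\sigma_q-\sigma_r$ has no atoms for $q\ne r$, as under fading with a joint density. We write $L=\sum_qp_q$.

We call $\mathcal U$ *greedy* if, for every $\mathbf y\ge\mathbf 0$ and every $i$ with $y_i=\max_jy_j$, some maximizer of $\mathbf u^T\mathbf y$ has $u_i=1$. In words, a worst-case error can always put the full bound on the strongest interferer. The upper bound in (1) is then attained for such $i$.

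The *budgeted* sets $\{\|\mathbf u\|_\infty\le1,\ \|\mathbf u\|_1\le B\}$, with $1\le B\le Q-1$, are greedy. Indeed, for $y_1\ge y_2\ge\dots\ge0$,
$$h(\mathbf y)=\sum_iw_iy_i,\qquad w_i=\min\{1,(B-i+1)^+\},$$
and $w_1=1$. These sets range from the $\ell_1$ ball ($B=1$) to the box ($B=Q-1$).

**Lemma 1.** *A symmetric system with a budgeted set and $\epsilon<1-f$ has an RE in which all users have the same water level and the same rate. If $\epsilon=0$ or $\mathcal U$ is the box, this RE is unique.*

*Proof:* See Appendix A.

In a tie-free symmetric system, let $\mathbf p^F$ give each frequency to its least noisy user, with power $(\mu-\sigma_*)^+$ and with $\mu$ chosen so that $\mathsf EL=QP$. By exchangeability, each user spends $P$. Since $\sum_qx_q/\sigma_q\le\sum_qx_q/\sigma_*$, single-user waterfilling gives
$$S(\mathbf p^F)=S^F=\max_{X\ge0,\ \mathsf EX\le QP}\mathsf E\log(1+X/\sigma_*).\tag{5}$$

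**Lemma 2.** *In a tie-free symmetric system, $\mathbf p^F$ is an RE for every $\mathcal U$ and every $\epsilon\ge1-f$. If $\mathcal U$ is greedy and $\epsilon=1-f$, it is the only RE.*

*Proof:* See Appendix B.

## IV. Efficiency at the Equilibrium – Two-User Case

### A. Arbitrary Channels

The NE can lose an unbounded factor, and FDMA can lose a factor approaching two. The next theorem shows that these losses cannot occur together.

**Theorem 1.** *Let $Q=2$, with arbitrary cross gains, noise levels and budgets.*

*(a) Every NE $\mathbf p$ satisfies $S^*\le S^F+\frac12S(\mathbf p)$.*

*(b) Suppose the band is an interval made of $N$ equal bins. The channel is constant on each bin, and users may subdivide bins. Then for every $\epsilon$ at least as large as all the ratios $\sigma_r/\sigma_q$,*
$$\min\{\operatorname{PoS}(0),\operatorname{PoS}(\epsilon)\}\le 3/2.$$

*Proof:* See Appendix C.

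### B. Symmetric Systems

The next theorem describes the effect of intermediate uncertainty bounds. It holds for any number of frequencies and at every signal-to-noise ratio.

**Theorem 2.** *In a symmetric two-user system, the rate of each user at the unique RE is non-decreasing in $\epsilon$ on $[0,f]\cap[0,1-f)$. For every $\epsilon\in(f,1-f)$, there is a symmetric two-bin system in which both rates have negative derivative at $\epsilon$.*

*Proof:* See Appendix D.

*Remark 1:* Theorem 2 also applies to real estimation errors. Suppose both users hold an estimate $\hat f$ with $|\hat f-f|\le\epsilon\le f/2$ and $\hat f+\epsilon<1$. They play against the gain $\hat f+\epsilon\in[f,2f]$, so each does at least as well as at the perfect-information NE.

## V. Efficiency at the Equilibrium – Multi-User Case

We measure the value of $\mathcal U$ as a pricing device by
$$\Gamma(\mathcal U)=\sup\ \inf_{\epsilon\ge0}\operatorname{PoA}(\epsilon),$$
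where the supremum is over all tie-free symmetric systems with $Q$ users. The designer thus chooses $\epsilon$ knowing the system, but cannot choose among equilibria.

### A. Greedy Uncertainty Sets

**Theorem 3.** *Consider a tie-free symmetric system and a greedy set $\mathcal U$. The RE is unique at $\epsilon=0$ and at $\epsilon=1-f$. The respective sum-rates $S^{\rm NE}$ and $S^F$ satisfy*
$$S^*\le S^F+2S^{\rm NE}.\tag{6}$$
*Hence $\min\{\operatorname{PoA}(0),\operatorname{PoA}(1-f)\}\le3$. For $Q=2$ this minimum is at most $3/2$. If $f\ge1/2$, then $\operatorname{PoA}(1-f)=1$.*

*Proof:* See Appendix E.

This guarantee uses only two values of $\epsilon$. Allowing all values improves neither of its constants.

**Theorem 4.** *Every budgeted set has $\Gamma(\mathcal U)\ge2-1/Q$. In particular, $\Gamma=3/2$ for two users. For the $\ell_1$ ball, $\Gamma(\mathcal U)\to3$ as $Q\to\infty$.*

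*Proof:* See Appendix F.

### B. Spherical Uncertainty

Let $\kappa$ be the largest coordinate of any maximizer of $\sum_iu_i$ over $\mathcal U$. Greedy sets have $\kappa=1$, whereas the sphere has $\kappa=(Q-1)^{-1/2}$.

**Theorem 5.** *Suppose $\kappa<1$, as holds for the sphere when $Q\ge3$. For every $f\in(0,1)$ and every $M$, there is a tie-free symmetric system with cross gain $f$ and i.i.d. noise levels such that $\operatorname{PoA}(\epsilon)>M$ for all $\epsilon\ge0$.*

*Proof:* See Appendix G.

The intuition is as follows. When all users share a frequency equally, extra power from one of them raises the penalty of the others only at rate $\epsilon\kappa$. At low noise, wasteful sharing therefore survives up to $\epsilon=(1-f)/\kappa$. A sole occupant raises the penalty at the full rate $\epsilon$, so the wrong user can hold a frequency once $\epsilon>1-f$. When $\kappa<1$, these two ranges cover every $\epsilon$.

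**Corollary 1.** *For $Q\ge3$, the $\ell_\alpha$ ball has finite $\Gamma$ if and only if $\alpha\in\{1,\infty\}$. For $Q=3$, a set $\mathcal U$ has finite $\Gamma$ if and only if it is greedy.*

*Proof:* The two extreme balls are budgeted, and the others have $\kappa=(Q-1)^{-1/\alpha}<1$. Now let $Q=3$ and $\kappa=1$, so that some point $(1,b)$ maximizes $u_1+u_2$. For $y_1\ge y_2\ge0$, the same point maximizes $\mathbf u^T\mathbf y=(y_1-y_2)u_1+y_2(u_1+u_2)$. Thus $\mathcal U$ is greedy. Theorems 3 and 5 give both claims. ∎

*Remark 2:* By Lemma 2 and (6), every $\mathcal U$ gives $\inf_\epsilon\operatorname{PoS}(\epsilon)\le3$ in tie-free symmetric systems. The sphere does create good equilibria, but it cannot remove the bad ones.

## VI. Conclusions

In tie-free symmetric systems, a tuned uncertainty bound makes competitive waterfilling efficient to within a factor independent of the number of users, provided the uncertainty set is greedy. The sphere gives no such guarantee once a third user is present. This distinction cannot be seen in a two-user analysis.

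We have not determined the exact value of $\Gamma$ for the box when $Q\ge3$. For $Q\ge4$, we have not decided the case of non-greedy sets with $\kappa=1$. Our results concern equilibria, and we make no claim about the convergence of iterative waterfilling at $\epsilon=1-f$.

## Appendix

### A. Proof of Lemma 1

Fix $\mu>0$ and a frequency, and label the users so that $\sigma_1\le\dots\le\sigma_Q$. For $\tau\ge0$ set
$$p_q=(\tau-\Delta_q)^+,\qquad\Delta_1=0,\qquad\Delta_{q+1}=\Delta_q+\frac{\sigma_{q+1}-\sigma_q}{1-f-\epsilon w_q}.\tag{7}$$
These powers are non-increasing in $q$. The vectors $\mathbf p_{-(q+1)}$ and $\mathbf p_{-q}$ differ only in position $q$, so
$$\Psi_{q+1}-\Psi_q=\sigma_{q+1}-\sigma_q-(1-f-\epsilon w_q)(p_q-p_{q+1}).$$
This difference is nonnegative, and it vanishes if $p_{q+1}>0$.

As a function of $\tau$, $\Psi_1$ is continuous, starts at $\sigma_1$ and has slope at least one. Choose $\tau$ with $\Psi_1=\mu$ if $\mu>\sigma_1$, and take $\tau=0$ otherwise. Then (2) holds with all levels equal to $\mu$, and $\tau\le\mu$. We call the result the *level-$\mu$ allocation*.

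The rule commutes with permutations of the users, so all users have the same mean power and rate. The mean power varies continuously from zero to infinity with $\mu$. Some $\mu$ therefore gives an RE.

For the box, or for $\epsilon=0$, we have $\boldsymbol\Psi=\boldsymbol\sigma+\mathbf M\mathbf p$. Here $\mathbf M=(1-\beta)\mathbf I+\beta\mathbf 1\mathbf 1^T$ with $\beta=f+\epsilon<1$, so $\mathbf M$ is positive definite. For two equilibria $\mathbf p,\mathbf p'$, condition (2) gives $\mathsf E[\boldsymbol\Psi(\mathbf p)^T(\mathbf p'-\mathbf p)]\ge0$, and likewise with the roles exchanged. Adding these yields $\mathsf E[(\mathbf p-\mathbf p')^T\mathbf M(\mathbf p-\mathbf p')]\le0$, so $\mathbf p=\mathbf p'$. ∎

For later use, note that if $f+\epsilon\le1$ and (2) holds with a common level $\mu$, then (1) gives
$$p_q\le\mu\le\sigma_*+L.\tag{8}$$

### B. Proof of Lemma 2

If user $j$ is active under $\mathbf p^F$ and $r\ne j$, then $\Psi_r=\sigma_r+(f+\epsilon)p_j\ge\sigma_j+p_j=\mu$. On unused frequencies, $\sigma_*\ge\mu$. So $\mathbf p^F$ is an RE.

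Now let $\mathcal U$ be greedy and $\epsilon=1-f$. For any RE,
$$\Psi_q-\sigma_q=fL+(1-f)\,[\,p_q+h(\mathbf p_{-q})\,].$$
Almost everywhere, the margins $\mu_q-\sigma_q$ are distinct. Fix such a frequency with $L>0$. Let $j$ have the largest power, and let $r$ have the largest power among the others.

Up to order, $\mathbf p_{-q}$ arises from $\mathbf p_{-j}$ by raising the entry $p_q$ to $p_j$. By (1), $p_q+h(\mathbf p_{-q})\le p_j+h(\mathbf p_{-j})$, and greediness gives equality for $q=r$. Therefore
$$\mu_q-\sigma_q\le\Psi_q-\sigma_q\le\Psi_j-\sigma_j=\mu_j-\sigma_j.$$
If $p_r>0$, equality holds throughout for $q=r$, which contradicts the distinctness of the margins. Hence only the user with the largest margin transmits, and its power is the positive part of that margin. This description also holds where $L=0$.

Suppose $\mu_a>\mu_b$. Take a noise vector at which $b$ transmits, and exchange its entries $a$ and $b$. The new margin of $a$ exceeds the old margin of $b$, while the new margin of $b$ is below the old margin of $a$. So $a$ now transmits, with strictly more power than $b$ did. Exchangeability gives $\mathsf Ep_a>\mathsf Ep_b$, a contradiction. All levels are thus equal, and $\mathbf p=\mathbf p^F$. ∎

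### C. Proof of Theorem 1

(a) Let $\mathbf x$ be admissible. Put $\gamma_q=x_q/I_q(\mathbf x)$ and $Y=x_1/\sigma_1+x_2/\sigma_2$. Since $2\sqrt{\gamma_1\gamma_2}\le\gamma_1+\gamma_2\le Y$,
$$(1+\gamma_1)(1+\gamma_2)\le(1+Y)\big(1+\tfrac12\sqrt{\gamma_1\gamma_2}\big).$$
Let $\zeta_q=(x_q+p_q)/(2I_q(\mathbf p))$. Exchanging the two denominators and applying (4) gives
$$\gamma_1\gamma_2=\frac{x_1}{\sigma_2+F_{12}x_1}\cdot\frac{x_2}{\sigma_1+F_{21}x_2}\le\frac{x_1+p_1}{\sigma_2+F_{12}p_1}\cdot\frac{x_2+p_2}{\sigma_1+F_{21}p_2}=4\zeta_1\zeta_2.$$
Because $(1+\sqrt{\zeta_1\zeta_2})^2\le(1+\zeta_1)(1+\zeta_2)$, we obtain
$$s(\mathbf x)\le\log(1+Y)+\tfrac12\sum_q\log(1+\zeta_q).$$
The quantity $\mathsf E\log(1+\zeta_q)$ is the rate of user $q$ after the admissible deviation from $p_q$ to $(x_q+p_q)/2$. It is at most that user's NE rate. Averaging proves (a).

(b) An NE that is constant on bins exists, since the $N$-bin game has an equilibrium for all channels [1, Theorem 1]. By (a), it suffices to find an RE with sum-rate $S^F$.

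By concavity, (3) is attained by some $\mathbf x$ that is constant on bins and exhausts both budgets. The Karush–Kuhn–Tucker conditions give levels $\mu_q\le\sigma_q(1+Y)$, with equality where $x_q>0$. In each bin with $Y>0$, give user $q$ exclusive use of the fraction $x_q/(\sigma_qY)$, at power $p_q=\sigma_qY$. This preserves the budgets and achieves $S^F$.

Where $q$ transmits, $\Psi_q=\mu_q$, and the other user has $\Psi_r\ge\sigma_r+\epsilon\sigma_qY\ge\sigma_r(1+Y)\ge\mu_r$. Where $Y=0$, we have $\Psi_q=\sigma_q\ge\mu_q$. Hence (2) holds. ∎

### D. Proof of Theorem 2

Put $\beta=f+\epsilon<1$. By Lemma 1, the RE is unique, it has a common level $\mu$, and each user obtains $S/2$.

*Step 1: Regularity.* At a given frequency, label the margins $m_q=\mu-\sigma_q$ so that $m_1\ge m_2$. The level-$\mu$ allocation is determined by
$$p_2=\frac{(m_2-\beta m_1)^+}{1-\beta^2},\qquad L=\max\Big\{0,\ m_1,\ \frac{m_1+m_2}{1+\beta}\Big\}.$$
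These expressions are locally Lipschitz in $(\mu,\beta)$, uniformly over the band. Moreover, $\mathsf EL$ is convex in $\mu$ and vanishes at $\mu=0$. So $\mathsf EL(\mu)=2P$ implies $|\mathsf EL(\mu')-2P|\ge2P|\mu'-\mu|/\mu$ for all $\mu'\ge0$. The equilibrium level is bounded by (8), and is therefore locally Lipschitz in $\epsilon$. So are $\mathbf p$ and $S$.

By Fubini's theorem, for almost every $\epsilon$ the derivative $t=\dot\mu$ exists and $\dot{\mathbf p}$ exists at almost every frequency. Fix such an $\epsilon>0$. We may differentiate under $\mathsf E$, and it suffices to show that $\dot S\ge0$.

*Step 2: The derivative.* Where $p_q=0$, we have $\dot p_q=0$. On the set $\mathcal A$ of frequencies with one active user, $\dot L=t$ and $\dot s=\dot L/\mu$. On the set $\mathcal B$ of shared frequencies, differentiating (2) gives $(1-\beta^2)(\dot p_2,\dot p_1)=-(c_1,c_2)$, where
$$c_1=(p_1-t)-\beta(p_2-t),\qquad c_2=(p_2-t)-\beta(p_1-t).$$
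The budget condition $\mathsf E\dot L=0$ becomes
$$\mathsf E[1_{\mathcal B}(L-2t)]=(1+\beta)\,t\,\mathsf E1_{\mathcal A}.\tag{9}$$
If $\mathcal B$ is null, then $\dot S=0$. Otherwise (9), together with $L\le2\mu/(1+\beta)$ on $\mathcal B$, gives $0\le t\le\mu/(1+\beta)$.

On the convex set $\mathcal D=\{u,v\ge0:\ u+\epsilon v<\mu,\ v+\epsilon u<\mu\}$, define
$$K(u,v)=\frac f{\mu-\epsilon v-u}-\frac f{\mu-\epsilon v}-\frac1{\mu-\epsilon u}+\frac1\mu.$$
On $\mathcal B$ we have $I_1=\mu-\epsilon p_2-p_1>0$, and similarly for $I_2$. Thus $(p_1,p_2)$, $(p_2,p_1)$ and $(t,t)$ all lie in $\mathcal D$. Call the respective values of $K$ at these points $K_1$, $K_2$ and $K_0$. Direct differentiation gives $\partial s/\partial p_2=1/\mu-K_1$ and $\partial s/\partial p_1=1/\mu-K_2$. Hence
$$(1-\beta^2)\dot S=\mathsf E[1_{\mathcal B}(c_1K_1+c_2K_2)].\tag{10}$$

*Step 3: Its sign.* Let $\epsilon\le f$, which forces $\epsilon<1/2$. Clearly $\partial_vK\ge0$. By the convexity of $z\mapsto z^{-2}$,
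$$\begin{aligned}\partial_uK-\partial_vK&=\frac{f(1-\epsilon)}{(\mu-\epsilon v-u)^2}+\frac{f\epsilon}{(\mu-\epsilon v)^2}-\frac\epsilon{(\mu-\epsilon u)^2}\\&\ge\frac f{(\mu-\epsilon v-(1-\epsilon)u)^2}-\frac\epsilon{(\mu-\epsilon u)^2}\ \ge0.\end{aligned}$$
So $K$ is non-decreasing in each argument, and $K_0\ge K(0,0)=0$. Since $p_1\ge p_2$, we also have $K_2\le K(L/2,L/2)\le K_1$.

As $c_1+c_2=(1-\beta)(L-2t)$, equation (9) gives $K_0\,\mathsf E[1_{\mathcal B}(c_1+c_2)]\ge0$. It remains to prove that $W=c_1(K_1-K_0)+c_2(K_2-K_0)$ is nonnegative on $\mathcal B$. There are three cases.

- If $t\le p_2$ or $t\ge p_1$, every term is nonnegative in
$$W=(1-\beta)\sum_{q}(p_q-t)(K_q-K_0)+\beta(p_1-p_2)(K_1-K_2).$$
- If $p_2<t\le L/2$, then $c_2<0$ and $K_1\ge K_0$. Hence $W=(c_1+c_2)(K_1-K_0)-c_2(K_1-K_2)\ge0$.
- If $L/2<t<p_1$, then $c_1>0$ and $K_2\le K_0$. Hence $W=(c_1+c_2)(K_2-K_0)+c_1(K_1-K_2)\ge0$.

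*Step 4: Sharpness.* Fix $\epsilon\in(f,1-f)$ and put $\Delta=1-f-\epsilon$. Take $P=1$ and two equal bins with noise vectors $(\sigma,\sigma+\Delta)$ and $(\sigma+\Delta,\sigma)$. Both bins are shared, with powers $3/2$ and $1/2$, and the equilibrium is smooth near $\epsilon$. Here $t=1$ and $c_1=-c_2>0$. As $\sigma\to\infty$, we have $\mu^2K(u,v)\to(f-\epsilon)u$. So $K_1<K_2$ for large $\sigma$, and (10) gives $\dot S<0$. ∎

### E. Proof of Theorem 3

Uniqueness follows from Lemmas 1 and 2, since $\mathcal U$ plays no role at $\epsilon=0$.

Let $\mathbf x$ be admissible, $X=\sum_qx_q$ and $c=\sigma_*+fX$. Since $I_q(\mathbf x)=\sigma_q+fX-fx_q$,
$$1+\frac{x_q}{I_q(\mathbf x)}\le\Big(1+\frac{x_q}{\sigma_q+fX}\Big)\Big(1-\frac{fx_q}c\Big)^{-1}.$$
Also $\prod_q(1-fx_q/c)\ge1-fX/c=\sigma_*/c$. Therefore
$$s(\mathbf x)-\log\Big(1+\frac X{\sigma_*}\Big)\le\sum_q\log\Big(1+\frac{x_q}{\sigma_q+fX}\Big)\le\frac X{\sigma_*+fX}.\tag{11}$$

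Let $\mathbf p$ be the NE, with level $\mu$ and total power $L$. Put $z_q=x_q(X+L)/(2X)$, with $z_q=0$ where $X=0$. By (4) and $I_q(\mathbf p)\le\sigma_q+fL$,
$$\log\Big(1+\frac{x_q}{\sigma_q+fX}\Big)\le\log\Big(1+\frac{2z_q}{I_q(\mathbf p)}\Big)\le2\log\Big(1+\frac{z_q}{I_q(\mathbf p)}\Big).$$
At each frequency, $p_q$ maximizes $\log(1+z/I_q(\mathbf p))-z/\mu$ over $z\ge0$. Since $\mathsf E\sum_qz_q\le QP=\mathsf EL$, it follows that $\mathsf E\sum_q\log(1+z_q/I_q(\mathbf p))\le S^{\rm NE}$. Averaging the first inequality in (11) and using (5) proves (6). For $Q=2$, Theorem 1(a) gives the constant $3/2$.

Finally, let $f\ge1/2$. The function $\varphi(y)=\log\frac{c+(1-f)y}{c-fy}$ is then convex on $[0,X]$, and $\varphi(0)=0$. Hence $s(\mathbf x)\le\sum_q\varphi(x_q)\le\varphi(X)=\log(1+X/\sigma_*)$, and (5) gives $S^*=S^F$. ∎

### F. Proof of Theorem 4

We add a few very quiet frequencies to a given system. They can be made exclusive only when $\epsilon$ is so large that the rest of the band is exclusive too.

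**Lemma 3.** *Let $\mathcal U$ be budgeted. Take a tie-free symmetric base system, with values $S_0^*$ and $S_0^F$, whose two lowest noise levels always differ by at least some $g>0$. Suppose that, for every $\epsilon<1-f$ and every $\mu$, its level-$\mu$ allocation has sum-rate at most $V$ whenever it is admissible. Then, for every $A>0$,*
$$\Gamma(\mathcal U)\ge\frac{S_0^*+A}{\max\{V,\ S_0^F+A\}}.$$

*Proof:* Let $\theta\to0$ and $\eta=e^{-A/\theta}$. Give the base band weight $1-\theta$. Add a band of weight $\theta$ whose noise levels are i.i.d. uniform on $[\eta,2\eta]$. Give each user the budget $(1-\theta)P$, so that every admissible allocation restricts to an admissible allocation of the base system.

To bound the optimum, scale any admissible base allocation by $1-\theta$, which retains at least that fraction of its sum-rate. On the added band, let user 1 transmit alone with power $(1-\theta)P$. This shows that $S^*\ge S_0^*+A-o(1)$.

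For $\epsilon<1-f$ take the RE of Lemma 1, and otherwise take $\mathbf p^F$. By (8), their levels lie in an interval $[P/2,\bar\mu]$ that is independent of $\epsilon$ and of small $\theta$. By (11), the added band contributes at most $\theta[\log(1+Q\bar\mu/\eta)+1/f]=A+o(1)$.

Suppose $1-f-\epsilon\le\sqrt\eta$. Then either the RE is $\mathbf p^F$, or $\Delta_2\ge g/\sqrt\eta>\bar\mu$ on the base band. In both cases the allocation is FDMA there, so $S\le S_0^F+A+o(1)$.

Suppose instead that $1-f-\epsilon>\sqrt\eta$. On the added band, in the labelling of (7), we have $\Delta_2\le\sqrt\eta$ and $p_1\ge(P/2-2\eta)/Q$. Thus $p_2\ge p_1/2$ for small $\theta$, and every ratio $p_q/I_q$ is at most $2/f$. The added band contributes $o(1)$, so $S\le V+o(1)$.

All these estimates are uniform in $\epsilon$. ∎

*The bound $2-1/Q$.* Let $P=1$. One uniformly chosen user has noise uniform on $[f,2f]$, and the others have independent noise uniform on $[3f,4f]$. Jensen's inequality permits $V=Q\log(1+1/f)$ and gives $S_0^F\le\log(1+Q/f)$. Unit powers give
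$$S_0^*\ge Q\log\Big(1+\frac1{(Q+3)f}\Big).$$
Take $A=(Q-1)\log(1/f)$ and let $f\to0$. The ratio in Lemma 3 is at least $(2Q-1)/Q-o(1)$. Theorem 3 gives equality for $Q=2$.

*The $\ell_1$ ball.* Here $w_q=0$ for $q\ge2$. Fix $0<\gamma<1/10$, and let $Q\to\infty$ with $f=Q^{-1/2}\le1/2$ and $QP=\gamma/f$.

Set $\sigma_q=b+\xi_q$, where $b=0$ on a fraction $\gamma$ of the band and $b=1$ elsewhere. Independently of $b$, the $\xi_q$ are a uniformly random arrangement of $\gamma$, $\gamma+\gamma e^{-Z}$ and $Q-2$ uniform variables on $[2\gamma,3\gamma]$. Here $Z$ is uniform on $[0,1/f]$, and all these variables are independent. This system is symmetric and tie-free, with $g=\gamma e^{-1/f}$.

For any admissible allocation, Jensen's inequality gives $\mathsf E\log(1+L/\sigma_*)\le\log(1+1/f)$. In particular, $S_0^F=o(1/f)$.

To find $V$, take an admissible level-$\mu$ allocation. By (8), $\mu\le2/f$. We bound the mean of the excess $s-\log(1+L/\sigma_*)$, which by (11) is at most $L/(\sigma_*+fL)\le1/f$. If $\mu<1$, only frequencies with $b=0$ are used, so the mean excess is at most $\gamma/f$. If $\mu\ge1$, split the band into three parts.

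- Where $\Delta_2\ge2/f$, at most the least noisy user is active, and the excess is zero.
- Since $\Delta_2=\gamma e^{-Z}/(1-f-\epsilon)$, the set where $\gamma<\Delta_2<2/f$ has measure at most $f\log(2/(f\gamma))$. It contributes $o(1/f)$.
- Where $\Delta_2\le\gamma$, we have $\Delta_Q\le5\gamma$ and hence $p_1\le L/Q+5\gamma$. If $L>0$, then
$$1\le\mu=\Psi_1\le\sigma_*+fL+2p_1\le(1+2f)(\sigma_*+fL)+10\gamma.$$
The excess is therefore at most $L(1+2f)/(1-10\gamma)$.

We may thus take $fV=\gamma/(1-10\gamma)+o(1)$.

For the optimum, divide a total power $X$ equally among the users. Take $X=\sqrt\gamma/f$ where $b=0$ and $X=(\gamma-\gamma^{3/2})/f$ where $b=1$. This allocation is admissible. Each ratio $x_q/I_q$ is at least $X/(Q(b+3\gamma+fX))$, and this quantity is at most $f\to0$. Hence
$$fS_0^*\ge\frac\gamma{1+3\sqrt\gamma}+\frac{\gamma(1-\gamma)(1-\sqrt\gamma)}{1+4\gamma}-o(1).$$
Apply Lemma 3 with $A=\gamma/f$, let $Q\to\infty$, and then let $\gamma\to0$. This gives $\liminf_Q\Gamma\ge3$, and Theorem 3 supplies the upper bound. ∎

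### G. Proof of Theorem 5

Fix $\kappa'\in(\kappa,1)$ and $\lambda\in(1,2]$ with $\lambda\kappa'<1$, and put $\epsilon_1=\lambda(1-f)$. By compactness, there is $\delta\in(0,1]$ such that, for $\mathbf y\in[1,1+\delta]^{Q-1}$, every maximizer of $\mathbf u^T\mathbf y$ has all coordinates at most $\kappa'$. For such $\mathbf y$ and $a\ge0$,
$$h(\mathbf y)-h(\mathbf y-a\mathbf e_i)\le\kappa'a.\tag{12}$$
Since $f+\epsilon_1>1$, we can choose $\eta\in(0,1/4]$ with
$$(f+\epsilon_1)(1-\eta)\ge1,\qquad\frac{16Q\eta}{1-f}\le(1-\lambda\kappa')\frac\delta Q.\tag{13}$$

Let $P=1$ and let the noise levels be i.i.d. The variable $\log(\eta/\sigma_q)$ is uniform on $[n^2,n^2+1]$ with probability $1/n$, and uniform on $[0,1]$ otherwise. One user transmitting alone at unit power shows that $S^*\ge n$. It suffices to find, for every $\epsilon$, an RE whose sum-rate is bounded independently of $n$ and $\epsilon$.

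*Case 1: $\epsilon\ge\epsilon_1$.* Give each frequency to the user with the largest noise $\sigma_{\max}$, at power $\mu-\sigma_{\max}$, where $\mu=Q+\mathsf E\sigma_{\max}$. Each user spends one unit. By (13), every silent user has $\Psi_r\ge(f+\epsilon)(\mu-\eta)\ge\mu$, so this is an RE. Its sum-rate is
$$\mathsf E\log(\mu/\sigma_{\max})\le\log\frac{Q+1}\eta+1+n^{2-Q}.$$

*Case 2: $\epsilon\le\epsilon_1$.* Fix $\mu\in[1/2,5Q]$ and a sorted noise vector $\sigma_1\le\dots\le\sigma_Q\le\eta$. For $\mathbf d\in[0,\delta/Q]^{Q-1}$, set $y_Q=1$, $y_q=y_{q+1}+d_q$ and $\mathbf p=a(\mathbf d)\mathbf y$, where
$$a(\mathbf d)=\frac{\mu-\sigma_Q}{1+f\sum_{r<Q}y_r+\epsilon h(\mathbf y_{-Q})}.$$
Then $\Psi_Q=\mu$. As $f+\epsilon\le2$ and $y_r\le2$, we have $a(\mathbf d)\ge(\mu-\eta)/(4Q)\ge1/(16Q)$.

The equation $\Psi_q=\Psi_{q+1}$ reads $d_q=T_q(\mathbf d)$, where
$$T_q(\mathbf d)=\frac1{1-f}\Big[\frac{\sigma_{q+1}-\sigma_q}{a(\mathbf d)}+\epsilon\big(h(\mathbf y_{-(q+1)})-h(\mathbf y_{-q})\big)\Big].$$
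By (1), (12) and (13), $0\le T_q\le\delta/Q$. Brouwer's theorem gives a fixed point. The corresponding $\mathbf p$ satisfies (2) with common level $\mu$, and its entries lie within a factor two of each other.

It remains to meet the budgets. The set of these solutions has a compact graph over $(\boldsymbol\sigma,\mu)$. Hence their largest total power $L^+$ is upper semicontinuous, and their smallest total power $L^-$ is lower semicontinuous. Both are bounded. By Fatou's lemma, the sets
$$\{\mu:\mathsf EL^-\le Q\}\quad\text{and}\quad\{\mu:\mathsf EL^+\ge Q\}$$
are closed, and together they cover $[1/2,5Q]$. The first contains $1/2$, because $p_q\le\mu$. The second contains $5Q$, because $a(\mathbf d)\ge1$ there. So they have a common point $\mu$.

At this $\mu$, take Borel selections attaining $L^+$ and $L^-$, for instance the lexicographically least ones. Use the first where $\sigma_*\le\tau$ and the second elsewhere. Since $\sigma_*$ has no atoms, some $\tau$ gives $\mathsf EL=Q$. Powers are assigned by noise rank, so each user spends exactly one unit.

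This allocation is an RE in which every ratio $p_q/I_q$ is at most $2/f$. Its sum-rate is at most $Q\log(1+2/f)$. Taking $n$ large completes the proof. ∎

## References

[1] A. J. G. Anandkumar, A. Anandkumar, S. Lambotharan, and J. A. Chambers, "Robust rate-maximization game under bounded channel uncertainty," *IEEE Trans. Veh. Technol.*, vol. 60, no. 9, 2011. Numbering follows arXiv:1011.1566.

[2] W. Yu, G. Ginis, and J. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[3] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[4] M. Aghassi and D. Bertsimas, "Robust game theory," *Math. Program.*, vol. 107, 2006.

[5] D. Bertsimas and M. Sim, "The price of robustness," *Oper. Res.*, vol. 52, 2004.

[6] P. von Wrycza, M. R. B. Shankar, M. Bengtsson, and B. Ottersten, "Spectrum allocation for decentralized transmission strategies: properties of Nash equilibria," *EURASIP J. Adv. Signal Process.*, 2009.

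[7] R. Gohary and T. Willink, "Robust IWFA for open-spectrum communications," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[8] S. Parsaeefard, A. R. Sharafat, and M. van der Schaar, "Robust additively coupled games," arXiv:1103.4868.

[9] R. Meir and D. Parkes, "Congestion games with distance-based strict uncertainty," arXiv:1411.4943.

[10] S. Sekar, L. Zheng, L. J. Ratliff, and B. Zhang, "Uncertainty in multi-commodity routing networks: when does it help?" arXiv:1709.08441.

[11] C. Biefel, F. Liers, J. Rolfes, L. Schewe, and G. Zöttl, "Robust market equilibria under uncertain cost," arXiv:2108.09139.

[12] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Appl. Signal Process.*, 2006.

[13] R. S. Cheng and S. Verdú, "Gaussian multiaccess channels with ISI: capacity region and multiuser water-filling," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

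[14] L. Lai and H. El Gamal, "The water-filling game in fading multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[16] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[17] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.
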